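# How Much Can the Layers of a Feature Hierarchy Lose? A Cube Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information lost by a chain of feature maps is at most the sum of the amounts lost by its layers. We ask how large this sum can be, when the amount lost is the worst case increase in Bayes risk over bounded losses (the deficiency). Known bounds allow it to grow like $\sqrt n$ in the depth $n$. We show that for every finite label space the true worst case order is $n^{1/3}$. For chains with $k$ labels that discard at most one nat, it is $\min\{\sqrt n,(kn)^{1/3}\}$ up to absolute constants. The upper bound comes from a reverse triangle inequality with exponent $3/2$. This in turn rests on a Pinsker type inequality for a surrogate built from optimal transport, with an exponent that no $f$-information can attain.

## 1 Introduction

Deep representations are built one layer at a time, and it is tempting to judge them in the same way.

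$$
\text{label } Y\longrightarrow \boxed{Z_0=X}\longrightarrow\boxed{Z_1}\longrightarrow\cdots\longrightarrow\boxed{Z_n}
$$

Van Rooyen and Williamson [1] judge a feature map by its *feature gap*, the increase in Bayes risk that it causes. When the loss is unknown they take the worst case over bounded losses, which is a deficiency in the sense of Le Cam. They justify layerwise learning by a union bound on reconstruction errors [1, Section 4.3]. Underneath this lies a triangle inequality [2]: if layer $i$ has deficiency $\delta_i$ and the whole chain has deficiency $\delta$, then $\delta\le\sum_i\delta_i$.

How much does the right hand side overcount? For a *fixed* loss the feature gaps telescope and nothing is counted twice. But each $\delta_i$ is charged against its *own* worst loss, and so the sum can be large even though $\delta\le1$. Put differently, how many successive layers can each destroy something that some task needs?

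The best bound we know of is of order $\sqrt{n\log k}$ for $k$ labels. It passes through the variation of the martingale of posteriors, for which that order is sharp [3, 4]. We show that deficiency obeys a different law. Our main inequality (theorem 4) is the left half of

$$
\frac{1}{\sqrt{27k\log(2k)}}\sum_{i=1}^n\delta_i^{3/2}\;\le\;\delta\;\le\;\sum_{i=1}^n\delta_i .
$$

Neither the exponent $3/2$ nor the power of $k$ can be improved. We first construct a surrogate for deficiency that telescopes along a chain (theorem 2), and show that no feature gap or $f$-information can take its place (theorem 3). We then give matching upper and lower bounds for the layerwise sum (theorems 5 and 6) and for the number of layers that can each lose $\epsilon$ (corollary 7).

## 2 Notation and Preliminaries

We use the same letter for a space and for a random variable with values in it. The label space $Y$ has $k\ge2$ elements, some of which may have probability zero. Instance and feature spaces are taken to be finite. Section 7.4 removes this restriction from the upper bounds on chains. Logarithms are natural.

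A *unit loss* is a function $L:Y\times A\to[0,1]$, with $A$ an arbitrary action space. Write $\underline L(P)=\inf_a\mathbb E_{y\sim P}L(y,a)$ for its Bayes risk, and $\underline R_L(Z)=\mathbb E\,\underline L(P_{Y|Z})$ for the least risk attainable from $Z$. A feature map $P_{Z|X}$, possibly randomized, gives a Markov chain $Y\to X\to Z$. Define

$$
\delta(X,Z)=\sup_{\text{unit }L}\big(\underline R_L(Z)-\underline R_L(X)\big).
$$

By the randomization theorem [5] this is the weighted directed deficiency of [1], with variational divergence scaled to lie in $[0,1]$. Our proofs use only the definition above. We also need

$$
\Delta I(X,Z)=I(Y;X)-I(Y;Z),\qquad V(X,Z)=\mathbb E\,\|P_{Y|X}-P_{Y|Z}\|_1^2 .
$$

Unit losses satisfy $|\underline L(P)-\underline L(Q)|\le\frac12\|P-Q\|_1$, and $\Delta I(X,Z)=\mathbb E\,D_{KL}(P_{Y|X},P_{Y|Z})$. Pinsker's inequality $\|P-Q\|_1^2\le2D_{KL}(P,Q)$ therefore gives

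$$
\delta(X,Z)^2\le\tfrac14V(X,Z)\le\tfrac12\Delta I(X,Z).\tag{1}
$$

A *chain of depth $n$* is a Markov chain $Y\to Z_0\to\dots\to Z_n$. For a chain we abbreviate $\delta_i=\delta(Z_{i-1},Z_i)$, $\delta=\delta(Z_0,Z_n)$ and $\Delta I=\Delta I(Z_0,Z_n)$. Feature gaps are non-negative and telescope, so

$$
\max_i\delta_i\le\delta\le\sum_i\delta_i .
$$

Each $\delta_i$ is at most the reconstruction error of its layer [1]. Hence any slack in the last inequality is also present in the union bound of [1].

## 3 A Single Layer/ Surrogates for Deficiency

Inequality (1) controls $\delta^2$ by the drop in a bounded quantity, and this is the source of the $\sqrt n$. To do better we need a bounded quantity whose drop controls a smaller power of $\delta$. We obtain one by telling the learner *how often* each action must be used.

**Definition 1.** The *quota risk* of $Z$ is

$$
T(Z)=\min\ \mathbb E\,A_Y ,
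$$

where the minimum is over all randomized rules that choose $A\in[0,1]^k$ from $Z$, such that the marginal distribution of $A$ is uniform on $[0,1]^k$. Put $\Delta T(X,Z)=T(Z)-T(X)$.

An action here is a list of costs, one for each label. The learner is handed a fixed stock of such lists and must match them to its observations.

**Theorem 2.** *For all joint distributions $P_{XY}$ and feature maps $P_{Z|X}$, we have $0\le\Delta T(X,Z)\le2\delta(X,Z)$ and*

$$
\delta(X,Z)^3\le\frac{27}{16}\,k\;\Delta T(X,Z)\;V(X,Z).
$$

*In particular,*

$$
\delta(X,Z)^{3/2}\le\sqrt k\,\big(\Delta T(X,Z)+\Delta I(X,Z)\big).
$$

All proofs are collected in section 7. The right hand side of the last inequality is $\sqrt k$ times the change in $T(Z)+H(Y|Z)$, a single bounded score that does not depend on the loss. The proof converts a good quota rule into a good rule for *any* unit loss, except on a small set of actions.

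### 3.1 Link to $f$-Information

The information bottleneck [6] and its Bregman relatives use the feature gap of one loss as a stand-in for all the others. The $f$-informations are a further source of surrogates [1]. For a fixed prior, each of these measures the information about $Y$ by the expectation of a convex function of the posterior. No such measure improves on the exponent in (1).

**Theorem 3.** *Let $Y$ be uniform on $\{-1,1\}$, let $\Phi:(-1,1)\to\mathbb R$ be convex, and put $I_\Phi(Z)=\mathbb E\,\Phi(\mathbb E[Y|Z])$. There are no $p\in(0,2)$ and $C<\infty$ such that*

$$
\delta(X,Z)^p\le C\,\big(I_\Phi(X)-I_\Phi(Z)\big)
$$

*for all experiments with $|\mathbb E[Y|X]|<1$ and all feature maps.*

The quota risk escapes this theorem because the quota couples the decisions made at different observations.

### 3.2 Link to Optimal Transport

The quota risk is the cost of transporting the distribution of the posterior to the uniform distribution on the cube. Up to sign and an additive constant it is a *maximal correlation* functional [7]. Such functionals are known to be monotone in the convex order [8], and they appear in De Meyer's work on repeated games [9]. Theorem 2 gives a lower bound on how far this functional must move.

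Its key step, lemma 8, uses the principle that adding one monotone map to another expands volume. We learnt this from Alesker, Dar and Milman [10], and use it in the manner of the contact set estimates of Alexandrov and Krylov [11]. For two labels the exponent has a familiar geometric meaning. Binary experiments correspond to planar convex sets [5], and a cap of depth $\delta$ in a disc has area of order $\delta^{3/2}$.

## 4 Hierarchies of Features

Summing theorem 2 over the layers reverses the triangle inequality.

**Theorem 4.** *For all chains with $k$ labels,*

$$
\sum_{i=1}^n\delta_i^{3/2}\le\sqrt{27k\log(2k)}\;\delta
\qquad\text{and}\qquad
\sum_{i=1}^n\delta_i^{3/2}\le\sqrt{\tfrac{27}{4}\,k\,\delta\,\Delta I}.
$$

Neither bound depends on the depth or on the sizes of the feature spaces. If many layers each harm some task, then one task is harmed by an amount that accounts for all of them.

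### 4.1 Depth Versus the Number of Labels

**Theorem 5.** *There is an absolute constant $c>0$ such that the following hold for all $n\ge1$, $k\ge2$ and $0<J\le1$.*

1. *Every chain of depth $n$ with $k$ labels and $\Delta I\le J$ satisfies*
$$\sum_i\delta_i\le2\sqrt J\,\min\{\sqrt n,(kn)^{1/3}\}.$$
2. *Some such chain satisfies*
$$\sum_i\delta_i\ge c\sqrt J\,\min\{\sqrt n,(kn)^{1/3}\}.$$
*In this chain $X$ consists of $n$ fair bits and each layer deletes one of them.*

Thus Pinsker's inequality gives the right answer up to depth $k^2$, and beyond that depth the cube root takes over.

### 4.2 Tightness of the Layerwise Bound

We can also fix the end to end deficiency and ask how badly the layerwise bound overestimates it.

**Theorem 6.** *There is an absolute constant $c>0$ such that for all $n\ge1$, $k\ge2$ and $0<\eta\le1$,*

$$
c\min\{n\eta,\,(n\eta^2)^{1/3}\}\;\le\;\sup\sum_i\delta_i\;\le\;\min\{n\eta,\;3\,(k\log(2k)\,n\eta^2)^{1/3}\},
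$$

*where the supremum is over chains of depth $n$ with $k$ labels and $\delta\le\eta$.*

For a fixed label space the two sides agree up to a constant. The layerwise bound can be off by a factor of order $n$ up to depth $\eta^{-1/2}$, and by a factor of order $(n/\eta)^{1/3}$ after that.

**Corollary 7.** *Any chain has at most $\sqrt{27k\log(2k)}\,\delta\,\epsilon^{-3/2}$ layers with $\delta_i\ge\epsilon$. Among chains with $\Delta I\le1$, and for $\epsilon$ below an absolute constant, the largest possible number of such layers is*

$$
\min\{\epsilon^{-2},\ \sqrt k\,\epsilon^{-3/2}\}
$$

*up to absolute constants.*

Le Cam's unweighted deficiency lies between the deficiency for the uniform prior and $k$ times it. So every Blackwell monotone path of experiments on a finite parameter set has finite $3/2$-variation in Le Cam's distance, with a bound depending only on $k$. No smaller exponent admits such a bound.

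### 4.3 Link to Martingale Variation

Read from $Z_n$ back to $Z_0$, the posteriors form a martingale, and

$$
\sum_i\delta_i\le\tfrac12\sum_i\mathbb E\,\|P_{Y|Z_{i-1}}-P_{Y|Z_i}\|_1 .
$$

Mertens and Zamir [3] determined the $\sqrt n$ asymptotics of the largest such variation for two labels. Neyman [4] proved the upper bound $\sqrt{2n\log k}$ for the variation, and showed that its order is sharp for $k\le2^n$. Our cube root bounds therefore cannot be obtained by bounding the variation.

The difference lies in when the loss is chosen. For two labels, if the loss for layer $i$ may depend on the realized value of $Z_i$, it can place its decision threshold at the current posterior. This recovers the variation up to a constant. Deficiency allows only one loss per layer, and this changes $n^{1/2}$ to $n^{1/3}$.

## 5 Illustrations

**Quota Risk for Two Labels.** Let $Y=\{-1,1\}$. Let $F$ be the distribution function of $\mathbb E[Y|Z]$, and $G$ that of the triangular variable $A_1-A_{-1}$. The optimal matching is monotone, and so

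$$
T(Z)=\tfrac12-\tfrac12\int_0^1F^{-1}(t)\,G^{-1}(t)\,dt .
$$

In this case the quota risk is computed by sorting the posteriors.

**Splitting One Feature Value.** Let $r$ be odd and let $\mathbb E[Y|Z]$ be uniform on the $r$ points $j/r$ with $|j|<r/2$. Let $X$ refine $Z$ by splitting the value $0$ evenly into $\pm1/(2r)$. Then $\Delta I$ and $\Delta T$ both have order $r^{-3}$. Inequality (1) gives $\delta=O(r^{-3/2})$, while theorem 2 gives $\delta=O(r^{-2})$. The latter order is attained by 0-1 loss.

**Where the Cube Root Comes From.** The last example suggests the lower bound. One nat pays for about $r^3$ such layers, and their deficiencies add up to about $r$. With $k$ labels, a single loss can have decision boundaries that lie about $k$ times closer to a typical posterior. Lemma 10 turns this heuristic into a proof.

## 6 Conclusion

Layerwise deficiencies do not telescope, but their $3/2$ powers are dominated by something that does. This determines the worst case growth of the layerwise bound with depth for every finite label space. For chains that discard at most one nat it also determines the dependence on the number of labels. One gap remains. By theorem 5 with $n=k^2$ and Hölder's inequality, the best constant in the first inequality of theorem 4 is at least of order $\sqrt k$. We do not know whether the further factor $\sqrt{\log k}$ is needed.

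## 7 Additional Material

### 7.1 Background on Transport and Poisson Processes

Regard $p_x=P_{Y|x}$ as a vector in $\mathbb R^k$. If $A$ is conditionally independent of $Y$ given $X$, then $\mathbb E\,A_Y=\mathbb E\langle p_X,A\rangle$. For $u:X\to\mathbb R$ define

$$
u^*(a)=\min_x\big(\langle p_x,a\rangle-u(x)\big).
$$

Kantorovich duality for a continuous cost on compact spaces [12, Theorem 5.10] states that the minimum in definition 1 is attained and that

$$
T(X)=\max_u\Big(\mathbb E\,u(X)+\int_{[0,1]^k}u^*(a)\,da\Big),\tag{2}
$$

with the maximum also attained.

We will use the following standard facts [15]. Superpose finitely many independent Poisson processes on $(0,\infty)$ with constant rates $\lambda_h$, and mark each point by the index $h$ of its process. The marks of successive points are independent with law proportional to $\lambda_h$, and they are independent of the positions of the points. If $S<S'$ are the first two points, then $\log(S'/S)$ is a standard exponential variable.

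### 7.2 Proof of Theorem 2

Fix a unit loss $L$. Identify its actions with the vectors $L(\cdot,a)$, and let $\mathcal L\subseteq[0,1]^k$ be the closure of this set. Passing to the closure changes no Bayes risk, and $\underline L(p)=\min_{\ell\in\mathcal L}\langle p,\ell\rangle$. For each $p$ fix a minimizer $\ell_p$. Write

$$
\operatorname{reg}(x,\ell)=\langle p_x,\ell\rangle-\underline L(p_x)\ge0 .
$$

**Lemma 8.** *For all $u:X\to\mathbb R$ and $0<\epsilon<1$ there are a measurable set $K\subseteq[0,1]^k$ of volume at least $1-k\epsilon$ and a measurable map $g:K\to\mathcal L$ such that*

$$
\epsilon\operatorname{reg}(x,g(a))\le\langle p_x,a\rangle-u(x)-u^*(a)\qquad\text{for all }x\in X,\ a\in K .
$$

*Proof.* Put $F_x(b)=\langle p_x,b\rangle-u(x)+\epsilon\underline L(p_x)$. Partition $[0,1-\epsilon]^k$ into measurable sets $B_j$, $j\in X$, such that $j$ minimizes $x\mapsto F_x(b)$ whenever $b\in B_j$. Let

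$$
K_j=B_j+\epsilon\ell_{p_j}\subseteq[0,1]^k .
$$

For $a=b+\epsilon\ell_{p_j}\in K_j$ and any $x$,

$$
\begin{aligned}
\langle p_x,a\rangle-u(x)&=F_x(b)+\epsilon\operatorname{reg}(x,\ell_{p_j})\\
&\ge F_j(b)+\epsilon\operatorname{reg}(x,\ell_{p_j})\\
&=\langle p_j,a\rangle-u(j)+\epsilon\operatorname{reg}(x,\ell_{p_j}).
\end{aligned}
$$

Since regret is non-negative, $j$ attains the minimum defining $u^*(a)$. Hence the required inequality holds on $K_j$ with $g(a)=\ell_{p_j}$.

The sets $K_j$ overlap only in null sets. Indeed, let $j\ne j'$. If $p_j=p_{j'}$, then $K_j$ and $K_{j'}$ are translates of disjoint sets by the same vector. If $p_j\ne p_{j'}$, then both indices attain $u^*(a)$ on $K_j\cap K_{j'}$, which confines $a$ to a hyperplane.

So $K=\bigcup_jK_j$ has volume $(1-\epsilon)^k\ge1-k\epsilon$. On overlaps define $g$ using the first available index. ∎

We now prove the cubic inequality. Let $u$ attain the maximum in (2). Let $A$ be drawn from $Z$ by an optimal quota rule, so that $Y\to X\to Z\to A$ is a Markov chain. As $A$ is uniform,

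$$
\mathbb E\big[\langle p_X,A\rangle-u(X)-u^*(A)\big]=T(Z)-T(X)=\Delta T,\tag{3}
$$

and the integrand is non-negative.

Write $q_z=P_{Y|z}$. Consider the rule that plays $g(A)$ if $A\in K$, and $\ell_{q_Z}$ otherwise. It uses only $Z$ and independent randomness, so

$$
\underline R_L(Z)-\underline R_L(X)\le\mathbb E\big[\mathbb 1(A\in K)\operatorname{reg}(X,g(A))\big]+\mathbb E\big[\mathbb 1(A\notin K)\operatorname{reg}(X,\ell_{q_Z})\big].
$$

By lemma 8 and (3) the first term is at most $\Delta T/\epsilon$. For the second, $\mathbb E[p_X|Z]=q_Z$ gives

$$
\mathbb E[\operatorname{reg}(X,\ell_{q_Z})\mid Z]=\mathbb E[\underline L(q_Z)-\underline L(p_X)\mid Z]\le\tfrac12\,\mathbb E\big[\|p_X-q_Z\|_1\mid Z\big].
$$

The variables $A$ and $X$ are independent given $Z$, and $\Pr(A\notin K)\le k\epsilon$. By the Cauchy–Schwarz and Jensen inequalities, the second term is at most $\frac12\sqrt{k\epsilon V}$. Taking the supremum over $L$,

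$$
\delta(X,Z)\le\frac{\Delta T}{\epsilon}+\frac12\sqrt{k\epsilon V}.
$$

By (1) this also holds for $\epsilon\ge1$. For $\alpha,\beta\ge0$ we have $\inf_{\epsilon>0}(\alpha/\epsilon+\beta\sqrt\epsilon)=3(\alpha\beta^2/4)^{1/3}$. Hence

$$
\delta(X,Z)^3\le\tfrac{27}{16}k\,\Delta T\,V\le\tfrac{27}{8}k\,\Delta T\,\Delta I\le k\,(\Delta T+\Delta I)^2 .
$$

It remains to bound $\Delta T$, which is non-negative by (3). Now let $u$ attain the maximum in (2) for $Z$ in place of $X$, shifted so that $\max_zu(z)=0$. Then $0\le u^*\le1$ on the cube, and

$$
L(y,a)=\tfrac12\big(1+a_y-u^*(a)\big)
$$

is a unit loss. Since $\langle q_z,a\rangle-u^*(a)\ge u(z)$ for all $z$ and $a$,

$$
2\underline R_L(Z)-1\ge\mathbb E\,u(Z)=T(Z)-\int u^* .
$$

Playing an optimal quota rule for $X$ shows that $2\underline R_L(X)-1\le T(X)-\int u^*$. Subtracting gives $\Delta T\le2\delta(X,Z)$. ∎

### 7.3 Proof of Theorem 3

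All of our lower bounds use the following family. The labels are pairs $(i,s)\in\{1,\dots,d\}\times\{-1,1\}$, and for $w\in[-1,1]^d$

$$
\pi_w(i,s)=\frac{1+sw_i}{2d}.
$$

When $d=1$ this is a binary label with mean $w$. Call $\varphi:\mathbb R^d\to\mathbb R$ *admissible* if it is a finite maximum $\varphi(w)=\max_j(\langle h_j,w\rangle/d+b_j)$ with every $h_j\in[-1,1]^d$. If $\varphi$ is admissible, so is $w\mapsto\lambda\varphi((w-w_0)/\lambda)$ for any $\lambda>0$ and any $w_0$.

**Lemma 9.** *For every admissible $\varphi$ there is a unit loss with $\underline L(\pi_w)=\text{const}-\varphi(w)/4$ on $[-1,1]^d$.*

*Proof.* Subtract a constant so that $\max_jb_j=0$. Then $\varphi\ge-1$ on the cube, and pieces with $b_j<-2$ may be discarded. On the remaining pieces put $L((i,s),j)=(1-sh_{j,i}-b_j)/4\in[0,1]$. Its expectation under $\pi_w$ is $(1-\langle h_j,w\rangle/d-b_j)/4$. ∎

To prove the theorem, recall that a convex function has a second order Taylor expansion at almost every point. Pick such a point $w_0\in(0,1)$ for $\Phi$. Let $\mathbb E[Y|Z]=\pm w_0$ with equal probability. For small $t>0$, let $X$ refine $Z$ by splitting $w_0$ evenly into $w_0\pm t$. Then

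$$
I_\Phi(X)-I_\Phi(Z)=\tfrac14\big(\Phi(w_0+t)+\Phi(w_0-t)-2\Phi(w_0)\big)=O(t^2).
$$

Lemma 9 with $\varphi(w)=|w-w_0|$ gives $\delta(X,Z)\ge t/8$. Now let $t\to0$. ∎

### 7.4 Proof of Theorem 4

Let $\Delta T_i$ and $V_i$ be the quantities belonging to layer $i$. The $\Delta T_i$ telescope, so theorem 2 applied to the whole chain gives $\sum_i\Delta T_i\le2\delta$. Applying theorem 2 to each layer, followed by Cauchy–Schwarz,

$$
\sum_i\delta_i^{3/2}\le\sqrt{\tfrac{27}{16}k}\,\sum_i\sqrt{\Delta T_iV_i}\le\sqrt{\tfrac{27}{8}\,k\,\delta\sum_iV_i}.\tag{4}
$$

By (1), $\sum_iV_i\le2\Delta I$. This proves the second inequality.

For the first, write $\tilde Q(y)=\frac12Q(y)+\frac1{2k}$. Take distributions on $Y$ as actions, with the unit loss

$$
L(y,Q)=-\frac1{\log(2k)}\Big(\frac12\log\tilde Q(y)+\frac1{2k}\sum_{y'}\log\tilde Q(y')\Big).
$$

Its expectation under $P$ is $-\sum_y\tilde P(y)\log\tilde Q(y)/\log(2k)$. So $P$ is the Bayes act for $P$, and the regret of playing $Q$ is

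$$
\frac{D_{KL}(\tilde P,\tilde Q)}{\log(2k)}\ge\frac{\|P-Q\|_1^2}{8\log(2k)}.
$$

The feature gap of layer $i$ is the expected regret of playing $P_{Y|Z_i}$ against $P_{Y|Z_{i-1}}$ [1, Theorem 1]. It is therefore at least $V_i/(8\log(2k))$. These gaps sum to at most $\delta$, so $\sum_iV_i\le8\delta\log(2k)$. Substituting in (4) proves the first inequality.

Finally, suppose the $Z_i$ take values in general spaces. By the Markov property, $P_i=P_{Y|Z_i}$ is also the posterior given $(Z_i,\dots,Z_n)$. Partition the simplex into finitely many measurable cells of $\ell_1$ diameter at most $\theta$, and let $Z_i'$ record the cells containing $P_i,\dots,P_n$. The $Z_i'$ form a finite chain, with posteriors $\mathbb E[P_i|Z_i']$ within $\theta$ of $P_i$. Bayes risks of unit losses are uniformly Lipschitz and entropy is uniformly continuous. Hence $\delta_i$, $\delta$ and $\Delta I$ for this chain converge to the original values as $\theta\to0$. ∎

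### 7.5 Proof of Theorem 5

For the upper bound, (1) gives $\sum_i\delta_i^2\le J/2$, and so $\sum_i\delta_i\le\sqrt{nJ/2}$. It also gives $\delta\le\sqrt{J/2}$. By Hölder's inequality and theorem 4,

$$
\sum_i\delta_i\le n^{1/3}\Big(\sum_i\delta_i^{3/2}\Big)^{2/3}\le\Big(\frac{27}{4\sqrt2}\Big)^{1/3}(kn)^{1/3}\sqrt J\le2(kn)^{1/3}\sqrt J .
$$

For the lower bound we draw a random loss for each layer, and move the posterior only when its two best actions are nearly tied. The losses come from the Poisson form of the Gumbel-max trick [13]. Using a random polyhedral construction to obtain a large boundary is an idea familiar from Nazarov [14].

**Lemma 10.** *For all $d,n\ge1$ there are admissible $\varphi_1,\dots,\varphi_n$ and a martingale $0=W_0,W_1,\dots,W_n$ in $[-1,1]^d$, with respect to the filtration of $n$ independent fair signs, such that*

$$
\sum_{t=1}^n\mathbb E\big[\varphi_t(W_t)-\varphi_t(W_{t-1})\big]\ge\frac1{880}\min\{\sqrt n,(dn)^{1/3}\}.
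$$

*Proof.* Put

$$
m=\min\{\sqrt n,(dn)^{1/3}\},\qquad\gamma=1/\lceil m\rceil,\qquad\rho=1-e^{-d\gamma/10}.
$$

We have $\frac1{2m}\le\gamma\le\frac1m$ and $\frac1{11}\min\{1,d\gamma\}\le\rho\le\min\{1,d\gamma\}$. Also $n\ge m^2$ and $dn\ge m^3$, with equality in at least one of these. It follows that

$$
n\rho\gamma^2\le1,\qquad n\rho\gamma\ge\frac m{44}.\tag{5}
$$

*A random admissible function.* For each $h\in\{-1,1\}^d$ take an independent Poisson process $\Pi_h$ of rate one on $(0,\infty)$. Each point $\tau\in\Pi_h$ defines an affine function $w\mapsto(\langle h,w\rangle-\log\tau)/d$. Let $\varphi$ be their maximum. Only the first point of each process contributes, so $\varphi$ is admissible.

Fix $w\in[-1,1]^d$. The value of each affine function at $w$ is $-\frac1d\log(\tau e^{-\langle h,w\rangle})$, and the rescaled points $\tau e^{-\langle h,w\rangle}$ form a Poisson process of rate $e^{\langle h,w\rangle}$. Let $h$ and $h'$, possibly equal, be the marks of the two affine functions that are largest at $w$. Let $E/d$ be the difference between their values at $w$.

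By section 7.1, $E$, $h$ and $h'$ are independent, $E$ is standard exponential, and $h$ and $h'$ have law proportional to $e^{\langle h,w\rangle}$. In particular

$$
\Pr(h_i\ne h_i')=\frac1{2\cosh^2w_i}\in\Big[\frac15,\frac12\Big].\tag{6}
$$

*One step.* For $w$ in the grid $(\gamma\mathbb Z\cap[-1,1])^d$, define $v=v(w)$ by

$$
v_i=\gamma\,\frac{h_i-h_i'}2\;\mathbb 1(|w_i|<1)\;\mathbb 1(E\le d\gamma/10).
$$

Both $w+v$ and $w-v$ lie in the grid. Let $D$ be the number of $i$ with $|w_i|<1$ and $h_i\ne h_i'$. The two affine functions lie below $\varphi$, so

$$
\varphi(w+v)\ge\varphi(w)+\frac{\langle h,v\rangle}d,\qquad\varphi(w-v)\ge\varphi(w)-\frac Ed-\frac{\langle h',v\rangle}d .
$$

When $E\le d\gamma/10$ we have $\langle h-h',v\rangle=2\gamma D$, and otherwise $v=0$. Hence

$$
\frac{\varphi(w+v)+\varphi(w-v)}2-\varphi(w)\ge\gamma\Big(\frac Dd-\frac1{20}\Big)\mathbb 1(E\le d\gamma/10).
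$$

Let $\alpha(w)$ be the fraction of coordinates with $|w_i|<1$. By independence and (6),

$$
\mathbb E\Big[\frac{\varphi(w+v)+\varphi(w-v)}2-\varphi(w)\Big]\ge\rho\gamma\Big(\frac{\alpha(w)}5-\frac1{20}\Big),\qquad\mathbb E\,v_i^2\le\frac{\rho\gamma^2}2.\tag{7}
$$

*The martingale.* Take independent copies $(\varphi_t,v_t)$ of this construction and independent fair signs $\xi_t$. Set

$$
W_t=W_{t-1}+\xi_tv_t(W_{t-1}).
$$

As $W_{t-1}$ is independent of $(\varphi_t,v_t)$, we may apply (7) conditionally on $W_{t-1}$. With (5), this gives $\mathbb E\,W_{t,i}^2\le n\rho\gamma^2/2\le\frac12$ for all $t\le n$. So $\Pr(|W_{t,i}|=1)\le\frac12$ and $\mathbb E\,\alpha(W_t)\ge\frac12$. Using (7) and (5) once more,

$$
\sum_t\mathbb E\big[\varphi_t(W_t)-\varphi_t(W_{t-1})\big]\ge\frac{n\rho\gamma}{20}\ge\frac m{880}.
$$

Fix a realization of the Poisson processes for which the expectation over the signs is at least this large. For that realization $W$ is a martingale driven by the signs alone. ∎

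We can now finish the theorem. Apply lemma 10 with $d=\lfloor k/2\rfloor\ge k/3$, and put $\lambda=\sqrt J$. Let $X=(\xi_1,\dots,\xi_n)$, draw $Y$ from $\pi_{\lambda W_n}$, and let $Z_i=(\xi_1,\dots,\xi_{n-i})$. Since $\pi_w$ is affine in $w$, the posterior given $Z_i$ is $\pi_{\lambda W_{n-i}}$. Bounding KL divergence by $\chi^2$ divergence,

$$
\Delta I=\mathbb E\,D_{KL}(\pi_{\lambda W_n},\pi_0)\le\lambda^2\,\mathbb E\|W_n\|_2^2/d\le J .
$$

Lemma 9 applied to $w\mapsto\lambda\varphi_t(w/\lambda)$ gives

$$
\delta_{n-t+1}\ge\frac\lambda4\,\mathbb E\big[\varphi_t(W_t)-\varphi_t(W_{t-1})\big].
$$

Summing over $t$ gives the lower bound. ∎

### 7.6 Proof of Theorem 6

The upper bound follows from $\delta_i\le\delta$, theorem 4 and Hölder's inequality.

Two labels suffice for the lower bound. Let $r=\lceil\eta^{-1/2}\rceil\le2\eta^{-1/2}$, and cut $[-1,1]$ into $r$ intervals of length $2/r$ with centres $w_1,\dots,w_r$. Put

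$$
n'=\max\{1,\lfloor n/r\rfloor\},\qquad r'=\min\{r,n\},
$$

so that $r'n'\le n$. Take $W_t$ and $\varphi_t$ from lemma 10 with $d=1$ and $n'$ steps.

Reveal information as follows. First reveal a uniform index $j\in\{1,\dots,r\}$, and start a martingale $U$ at $w_j$. Then run $r'$ blocks of $n'$ steps. During block $j$, if there is one, reveal the signs one at a time and let $U$ follow $w_j+W_t/r$. During the other blocks reveal nothing. Finally draw a binary label whose mean is the terminal value of $U$.

Reversing time gives a chain of deterministic feature maps ending in the index $j$. Pad it with identity maps to depth $n$.

To bound $\delta$, take any unit loss. The function $w\mapsto-\underline L(\pi_w)$ is convex with slopes in $[-\frac12,\frac12]$. Let $\sigma_j$ be the increase of its slope across the interior of interval $j$, so that $\sum_j\sigma_j\le1$. Given $j$, the terminal value of $U$ has mean $w_j$ and lies within $1/r$ of it. The conditional feature gap is thus at most $\sigma_j/r$. Averaging over $j$ gives $\delta\le r^{-2}\le\eta$.

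At step $t$ of block $j$, apply lemma 9 to $w\mapsto\varphi_t(r(w-w_j))/r$. The index equals $j$ with probability $1/r$, so the corresponding layer has deficiency at least

$$
\frac1{4r^2}\,\mathbb E\big[\varphi_t(W_t)-\varphi_t(W_{t-1})\big].
$$

Summing over steps and blocks,

$$
\sum_i\delta_i\ge\frac{r'\,(n')^{1/3}}{3520\,r^2}.
$$

If $n<r$, this is at least an absolute constant times $n\eta$. If $n\ge r$, then $n'\ge n/(2r)$, and it is at least an absolute constant times $(n\eta^2)^{1/3}$. ∎

### 7.7 Proof of Corollary 7

The first claim is immediate from theorem 4. When $\Delta I\le1$, inequality (1) and theorem 4 give

$$
\sum_i\delta_i^2\le1,\qquad\sum_i\delta_i^{3/2}\le3\sqrt k,\tag{8}
$$

which yield the upper bound in the second claim.

For the lower bound, let $c$ be the constant of theorem 5 and suppose $\epsilon\le c/2$. Put

$$
n=\Big\lfloor\min\Big\{\Big(\frac c{2\epsilon}\Big)^2,\ \sqrt k\Big(\frac c{2\epsilon}\Big)^{3/2}\Big\}\Big\rfloor\ge1,\qquad m=\min\{\sqrt n,(kn)^{1/3}\}.
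$$

Then $n\epsilon\le cm/2$. Take the chain from theorem 5 with $J=1$, and let $N$ be the number of its layers with $\delta_i\ge\epsilon$. These layers contribute at least $cm-n\epsilon\ge cm/2$ to the sum. By (8) and Hölder's inequality,

$$
\frac{cm}2\le\min\{\sqrt N,\ (9kN)^{1/3}\}.
$$

Hence $N$ is at least an absolute constant times $\max\{m^2,m^3/k\}=n$. ∎
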